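# SUPERLINEAR CONVERGENCE AND THE BEST RATIO OF A KRASNOSELSKII-TYPE SHRINKING PROJECTION ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space of dimension at least two, with duality map $J$ and Lyapunov functional $\phi$. Chidume, Nnakwe and Otubo proposed an algorithm, with a fixed parameter $\alpha\in(0,1)$, for common solutions of equilibrium and $J$-fixed point problems in $E$. We determine how fast it can converge for the most favourable data, when the starting point is not a solution. For the error $\|Jx_n-Jx^*\|$, the infimum of the geometric ratios is an explicit constant $\Theta_\alpha(E)$. Convergence with $\|x_n-x^*\|^{1/n}\to0$ occurs for some data if and only if $\inf_{x\ne y}\phi(x,y)/\phi(y,x)=0$. At the other extreme, $\Theta_\alpha(E)\le\alpha/(1+\alpha)$, and equality characterizes Hilbert spaces. We compute the constant for $L_p$ spaces. We also show that every strictly decreasing null sequence is an error sequence of the algorithm for a suitable almost Euclidean norm on the plane.

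**Key Words and Phrases:** Generalized mixed equilibrium problem, shrinking projection method, superlinear convergence, symmetry coefficient.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 46B20, 46C15.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with $\dim E\ge2$. Let $J:E\to E^*$ be its normalized duality map, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Suppose that $C\subset E$ is nonempty and that both $C$ and $JC$ are closed and convex. Given $f:JC\times JC\to\mathbb R$, $\varphi:JC\to\mathbb R$ and $A:C\to E^*$, set
$$F(v,z)=f(Jv,Jz)+\varphi(Jz)-\varphi(Jv)+\langle Av,z-v\rangle .$$
The solution set of the generalized mixed equilibrium problem is
$$GMEP=\{v\in C:F(v,z)\ge0\ \ \forall z\in C\}.$$

Chidume, Nnakwe and Otubo [3] seek a point of $GMEP$ which also solves $T_nv=Jv$ for a sequence of maps $T_n:C\to E^*$. For a fixed $\alpha\in(0,1)$, their algorithm is
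$$
\begin{cases}
x_1=x\in C,\quad C_1=C,\\
y_n=\alpha x_n+(1-\alpha)J^{-1}T_nx_n,\quad v_n=K_{r_n}y_n,\\
C_{n+1}=\{v\in C_n:\phi(v_n,v)\le\phi(x_n,v)\},\\
x_{n+1}=R_{C_{n+1}}x.
\end{cases}\tag{1.1}
$$
Here $K_r$ is the resolvent of $F$, and $R_D$ is the sunny generalized nonexpansive retraction onto $D$. The scheme is a form of the shrinking projection method of Takahashi, Takeuchi and Kubota [14]. With the hypotheses (H) and the common solution set $\Omega$ recalled in Section 2, the main theorem of [3] reads as follows.

**Theorem 1.1.** (Chidume, Nnakwe and Otubo [3, Theorem 3.6]) *Under (H), the sequence (1.1) converges strongly to $R_\Omega x$.*

Nwokoro et al. [11] have since treated variable weights and several families of maps. Neither paper proves a rate. However, Remark 7 of [3] recommends the constant parameter on the ground that Krasnoselskii-type sequences converge geometrically. This raises the question of how far a geometric rate can be improved. The proximal point algorithm, for comparison, is superlinear on regular problems when $r_n\to\infty$ (Rockafellar [13]). Bauschke, Dao, Noll and Phan [2] call the study of such limits on speed *best case analysis*, and carry it out for other methods in the Euclidean plane.

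For (1.1), the answer is governed by the symmetry coefficient
$$s(E)=\inf_{x\ne y}\frac{\phi(x,y)}{\phi(y,x)}\in[0,1].$$
Bauschke, Bolte and Teboulle [1] introduced this coefficient for Bregman distances in order to choose step sizes. Kindermann [7] proved that it is positive for the $p$-th power of the $L_p$ norm. Nilsson and Giselsson [10] studied its value for homogeneous functions.

We prove the following, for convergent sequences (1.1) that start outside $\Omega$.

1. The best geometric ratio for $\|Jx_n-Jx^*\|$ is an explicit constant $\Theta_\alpha(E)$, which lies between $\alpha s(E)/(1+\alpha s(E))$ and $\alpha s(E)$ (Lemma 3.2 and Theorem 3.5).
2. Some data give $\|x_n-x^*\|^{1/n}\to0$ if and only if $s(E)=0$ (Theorem 3.6).
3. If the norm may be chosen, any prescribed speed occurs, even in an almost Euclidean plane (Section 4).
4. Hilbert spaces are exactly the spaces in which the best ratio is largest (Theorem 5.1).

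The main construction is the one for item 2. A deep cut of $C_n$ need not move the iterate towards the solution, because the iterate can slide along the cut. We prevent this by making a very shallow cut first.

## 2. Preliminaries

Throughout, $E$ and $\alpha$ are as in Section 1. The map $J$ is then a homogeneous homeomorphism of $E$ onto $E^*$, and $\phi(x,y)>0$ for $x\ne y$. Direct expansion gives
$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle.\tag{2.1}$$

For unit vectors $u,w$, write $d(u,w)=1-\langle u,Jw\rangle\in[0,2]$. Then
$$\phi(au,bw)=(a-b)^2+2ab\,d(u,w)\qquad(a,b\ge0).\tag{2.2}$$
Hence $s=s(E)$ is the infimum of $d(u,w)/d(w,u)$ over distinct unit vectors. Let $s_0$ be the lower limit of this quotient as $\|u-w\|\to0$. Since $u$ and $w$ can be exchanged, $s\le s_0\le1$.

For $T:C\to E^*$, let $F_J(T)=\{v\in C:Tv=Jv\}$. The map $T$ is *generalized $J$-nonexpansive* if $F_J(T)\neq\emptyset$ and $\phi(J^{-1}Tz,v)\le\phi(z,v)$ whenever $z\in C$ and $v\in F_J(T)$.

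**Hypotheses (H).**

- The function $\varphi$ is convex and lower semicontinuous, $A$ is continuous and monotone, and $\inf_n r_n>0$.
- The bifunction $f$ vanishes on the diagonal and satisfies $f(\xi,\zeta)+f(\zeta,\xi)\le0$. It is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second.
- Each $T_n$ is generalized $J$-nonexpansive, and there is a family $\Gamma$ of closed generalized $J$-nonexpansive maps such that
$$\Omega:=GMEP\cap\bigcap_nF_J(T_n)=GMEP\cap\bigcap_{T\in\Gamma}F_J(T)\ne\emptyset .$$
- (NST-condition) For bounded $\{z_n\}\subset C$, if $\|Jz_n-T_nz_n\|\to0$, then $\|Jz_n-Tz_n\|\to0$ for every $T\in\Gamma$.

We write $v=K_ry$ when $v\in C$ and
$$F(v,z)+\tfrac1r\langle v-y,Jz-Jv\rangle\ge0\qquad\forall z\in C.$$

**Lemma 2.1.** (Ibaraki and Takahashi [4], Kohsaka and Takahashi [8]) *Let $D\subset E$ be nonempty, with $JD$ closed and convex. Then $R_D$ exists, and $z=R_Dx$ if and only if $z\in D$ and $\langle x-z,Jv-Jz\rangle\le0$ for all $v\in D$. In that case $\phi(x,z)+\phi(z,v)\le\phi(x,v)$ for all $v\in D$.*

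**Lemma 2.2.** (Kamimura and Takahashi [6]) *If $\phi(z_n,z_n')\to0$ and one of the two sequences is bounded, then $\|z_n-z_n'\|\to0$.*

**Lemma 2.3.** (Chidume, Nnakwe and Otubo [3, Lemma 3.3]) *There is at most one $v$ with $v=K_ry$. It satisfies $\langle y-v,Jv-Jx^*\rangle\ge0$ for all $x^*\in GMEP$.*

Both assertions follow by adding two defining inequalities and using $F(v,z)+F(z,v)\le0$.

**Definition 2.4.** An *orbit* is a sequence generated by (1.1) under (H) such that $x\notin\Omega$, every $K_{r_n}y_n$ exists, and $x_n$ converges to a point $x^*\in\Omega$.

**Remark 1.** We use neither Theorem 1.1 nor a general existence theorem for $K_r$. In our constructions, existence and convergence are checked directly.

## 3. Main Results

**Definition 3.1.** A triple $(u,w,c)$ is *admissible* if $\|u\|=\|w\|=1$, $0\le c<1$ and $c\le1-\alpha d(u,w)$. Put
$$G(u,w,c)=\frac{1-c^2}{2\bigl(1-c+c\,d(w,u)\bigr)},$$
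and let $\Theta=\Theta_\alpha(E)$ be the infimum of $G$ over all admissible triples.

**Lemma 3.2.** *We have*
$$\frac{\alpha s}{1+\alpha s}\le\Theta\le\min\Bigl\{\alpha s,\ \frac{\alpha s_0}{1+\alpha s_0}\Bigr\}.$$

*Proof.* For the lower bound assume $s>0$. An admissible triple has $d(w,u)\le(1-c)/(\alpha s)$. Therefore
$$G\ge\frac{\alpha s(1+c)}{2(\alpha s+c)}\ge\frac{\alpha s}{1+\alpha s},$$
where the last inequality is equivalent to $(1-c)(1-\alpha s)\ge0$.

For the upper bounds take distinct unit vectors $u,w$, and put $d=d(u,w)$ and $\rho=d/d(w,u)\ge d/2$. If $\alpha d>1$, then $\Theta\le G(u,u,0)=\frac12<\alpha\rho$. Otherwise $c=1-\alpha d$ is admissible, and
$$\Theta\le\frac{\alpha\rho(1+c)}{2(\alpha\rho+c)}.\tag{3.1}$$
Since $2\alpha\rho\ge1-c$, the right side is at most $\alpha\rho$. Thus $\Theta\le\alpha s$. Letting $\|u-w\|\to0$ with $\rho\to s_0$ in (3.1), so that $c\to1$, gives the other bound. ∎

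**Lemma 3.3.** *For an orbit, put $g_n=\phi(x_n,x^*)-\phi(v_n,x^*)$ and*
$$\theta_n=\frac{g_n}{g_n+\phi(v_n,x_n)},$$
*with $\theta_n=1$ if $v_n=x_n$. Then $g_n\ge\alpha\phi(x_n,v_n)$, so that $\theta_n\in(0,1]$, and*
$$\|Jx_n-Jx^*\|\ge\frac{\phi(x,x^*)}{2\|x-x^*\|}\,\theta_1\cdots\theta_{n-1}.\tag{3.2}$$

In Hilbert space, the first inequality corresponds to the composition rule for averaged maps of Ogura and Yamada [12].

*Proof.* Let $w_n=J^{-1}T_nx_n$. By (2.1), the function
$$\ell(z)=\phi(z,x^*)-\phi(z,v_n)-\phi(v_n,x^*)=2\langle z-v_n,Jv_n-Jx^*\rangle$$
is affine, and $\ell(y_n)\ge0$ by Lemma 2.3. Since $\phi(w_n,x^*)\le\phi(x_n,x^*)$,
$$0\le\alpha\ell(x_n)+(1-\alpha)\ell(w_n)\le g_n-\alpha\phi(x_n,v_n).$$
In particular, $x^*\in C_n$ for all $n$.

The expression $\phi(x_n,z)-\phi(v_n,z)$ is a continuous affine function of $Jz$, so each $JC_n$ is closed and convex. The expression equals $g_n$ at $z=x^*$ and $-\phi(v_n,x_n)$ at $z=x_n$. It therefore vanishes at
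$$z=J^{-1}\bigl(\theta_nJx_n+(1-\theta_n)Jx^*\bigr),$$
and this point belongs to $C_{n+1}$. As $\phi(x,z)$ is convex in $Jz$,
$$\phi(x,x_{n+1})\le\phi(x,z)\le\theta_n\phi(x,x_n)+(1-\theta_n)\phi(x,x^*).$$
Thus $\delta_n=\phi(x,x^*)-\phi(x,x_n)$ satisfies $\delta_{n+1}\ge\theta_n\delta_n$ and $\delta_1=\phi(x,x^*)$. Finally, (2.1) gives $\delta_n\le2\langle x-x^*,Jx_n-Jx^*\rangle$, and (3.2) follows. ∎

To construct fast orbits, we first choose the cuts and then find data which produce them. For $a\in E$, let
$$H(a)=\{\xi\in E^*:\langle a,\xi\rangle\le1\}.$$
Call $(z,a)$ a *cutting pair* if $\langle a,Jz\rangle>1$. For $a\neq0$, the function
$$Q_{z,a}(t)=\frac{\|z\|^2-\|z-ta\|^2}{2t},\qquad t>0,$$
decreases strictly from $\langle a,Jz\rangle$ to $-\infty$. For a cutting pair it takes the value $1$ at exactly one $t$, and we set $V(z,a)=z-ta$. Strict monotonicity shows that $V$ is continuous. By construction,
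$$\phi(V(z,a),v)\le\phi(z,v)\iff Jv\in H(a).\tag{3.3}$$

For $\lambda\ne0$, the pairs $(z,a)$ and $(\lambda z,a/\lambda)$ are called *similar*. They satisfy $V(\lambda z,a/\lambda)=\lambda V(z,a)$. A cutting pair is *free* if
$$\|V(z,a)-\alpha z\|<(1-\alpha)\|z\|.$$
The free pairs form an open set which is invariant under similarity.

**Lemma 3.4.**

(a) *If $\|v\|<\|z\|$ and $a=2(z-v)/(\|z\|^2-\|v\|^2)$, then $(z,a)$ is a cutting pair and $V(z,a)=v$.*

(b) *If $\langle a_0,Jz_0\rangle=1$, then every cutting pair sufficiently near $(z_0,a_0)$ is free.*

*Proof.* (a) We have $\langle a,Jz\rangle=1+\phi(v,z)/(\|z\|^2-\|v\|^2)>1$, and $t=(\|z\|^2-\|v\|^2)/2$ solves $Q_{z,a}(t)=1$.

(b) Choose $t_0>0$ with $Q_{z_0,a_0}(t_0)>0$. Also $Q_{z_0,a_0}((1-\alpha)t_0)<1$. Both inequalities persist near $(z_0,a_0)$. For a nearby cutting pair, the solution of $Q_{z,a}(t)=1$ thus satisfies $t/(1-\alpha)<t_0$. Hence $Q_{z,a}(t/(1-\alpha))>0$, which says that the pair is free. ∎

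Fix a unit vector $x$. A *chain* is a finite or infinite sequence built from cutting pairs $(x_n,a_n)$ by
$$x_1=x,\quad P_1=E^*,\qquad P_{n+1}=P_n\cap H(a_n),\quad x_{n+1}=R_{J^{-1}P_{n+1}}x.$$
Each $P_n$ contains the segment from $0$ to $Jx_n$. By (3.3), any data with $C=E$ for which $v_n=V(x_n,a_n)$ make (1.1) reproduce the chain.

When $\langle x-z,Jz\rangle>0$, put $\tau(z)=(x-z)/\langle x-z,Jz\rangle$. Lemma 2.1 gives
$$Jz\in P_{n+1}\subset H(\tau(z))\ \Longrightarrow\ x_{n+1}=z.\tag{3.4}$$
In particular, if $Jz\in P_n$, the choice $a_n=\tau(z)$ moves the chain to $z$.

Let $W=\{u:\langle x,Ju\rangle=1\}$. For $u\in W$,
$$\lambda\tau(\lambda u)=\frac{x-\lambda u}{1-\lambda\|u\|^2}\longrightarrow x\qquad(\lambda\downarrow0),\tag{3.5}$$
and $\lambda\tau(\lambda x)=x$ for $0<\lambda<1$. Consequently, for $u,u'\in W$ and $0<\sigma<1$,
$$\bigl(\lambda u,\tau(\sigma\lambda u')\bigr)\text{ is similar to a pair which tends to }(u,x/\sigma)\text{ as }\lambda\downarrow0.\tag{3.6}$$
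By Lemma 3.4(b), this limit pair is free when $\sigma$ is close to $1$.

**Theorem 3.5.**

(i) *Every orbit satisfies*
$$\|Jx_n-Jx^*\|\ge\frac{\phi(x,x^*)}{2\|x-x^*\|}\Bigl(\frac{\alpha s}{1+\alpha s}\Bigr)^{n-1}\quad(n\ge2),\qquad\liminf_{n\to\infty}\|Jx_n-Jx^*\|^{1/n}\ge\Theta_\alpha(E).$$

(ii) *For each $\varepsilon>0$ there are $\theta\in(0,\Theta_\alpha(E)+\varepsilon)$ and an orbit with $x^*=0$ such that $x_{n+1}=\theta x_n$ for all large $n$. One can take $C=E$, $f=0$, $A=0$, a quadratic $\varphi$, and $T_n=JS_n$ with $S_n$ linear and $\sup_n\|S_n\|<1$.*

*Proof.* **Step 1. The lower bounds.** When $v_n\ne x_n$, Lemma 3.3 gives
$$\theta_n\ge\frac{\alpha\rho_n}{1+\alpha\rho_n},\qquad \rho_n=\frac{\phi(x_n,v_n)}{\phi(v_n,x_n)}\ge s.$$
This proves the first estimate. For the second, it suffices to show that $\liminf\theta_n\ge\Theta$. Indices with $v_n=x_n$ may be ignored.

Suppose $x^*\ne0$. Since $\phi(v_n,x^*)\le\phi(x_n,x^*)\to0$, Lemma 2.2 gives $v_n\to x^*$. The normalizations of $x_n$ and $v_n$ then have the same limit, so (2.2) yields $\liminf\rho_n\ge s_0$. Lemma 3.2 now gives the claim.

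Suppose $x^*=0$. As $g_n>0$, we have $\|v_n\|<\|x_n\|$. Write $x_n=\|x_n\|u$ and $v_n=c\|x_n\|w$, with unit vectors $u,w$ and $0\le c<1$. If $c=0$, take $w=u$. If $c>0$, Lemma 2.3 gives $\langle y_n-v_n,Jw\rangle\ge0$. Together with $\|J^{-1}T_nx_n\|\le\|x_n\|$, this implies
$$c\le\alpha\langle u,Jw\rangle+1-\alpha=1-\alpha d(u,w).$$
In both cases the triple is admissible, and (2.2) gives $\theta_n=G(u,w,c)\ge\Theta$.

**Step 2. The starting point and the function $\varphi$.** Choose a triple with
$$\theta:=G(u,w,c)<\Theta+\varepsilon,\qquad 0<c<1-\alpha d(u,w).$$
The strict inequalities can be arranged by decreasing $c$ slightly or, if $c=0$, by taking $w=u$ and a small positive $c$.

Put $v=cw$ and $a=2(u-v)/(1-c^2)$. By Lemma 3.4(a), $V(u,a)=v$ and $\langle a,Ju\rangle=1/\theta>1$. Take $x=a/\|a\|$ and $u_0=\theta\|a\|u$. Then $u_0\in W$, and $(u_0,x/\theta)$ is similar to $(u,a)$.

Choose $k\in(0,1)$ so close to $1$ that $b=\alpha u+(1-\alpha)kw-v$ satisfies $\langle b,Jv\rangle>0$. Set $C=E$, $f=0$, $A=0$, and
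$$\varphi(\xi)=\tfrac12\langle b,\xi\rangle^2,\qquad B_rz=z+r\langle b,Jz\rangle b.$$
Then $0\in GMEP$, and the gradient inequality for $\varphi$ shows that $K_rB_rz=z$ for $r>0$.

For $r\ge0$ and a cutting pair $(z,e)$, define
$$\kappa_r(z,e)=\frac{\|B_rV(z,e)-\alpha z\|}{(1-\alpha)\|z\|}.$$
This function is continuous in $(r,z,e)$ and invariant under similarity. A pair is free exactly when $\kappa_0<1$. For $r^*=1/\langle b,Jv\rangle$ we have $B_{r^*}v=v+b$, and so $\kappa_{r^*}(u_0,x/\theta)=k$.

**Step 3. The orbit.** Choose $\sigma\in(0,1)$ with $(x,x/\sigma)$ free. For a large integer $N$, put
$$x_n=\sigma^{n-1}x\quad(n\le N),\qquad x_n=\sigma^N\theta^{\,n-N-1}u_0\quad(n>N),\qquad a_n=\tau(x_{n+1}).$$
We check inductively that $Jx_{n+1}\in P_n$. For $n\ne N$, this point lies on the segment from $0$ to $Jx_n$. For $n=N$, use $P_N=\{\xi:\langle x,\xi\rangle\le\sigma^{N-1}\}$.

By (3.6), up to similarity, the pairs $(x_n,a_n)$ are uniformly close to $(x,x/\sigma)$ for $n\le N$, and to $(u_0,x/\theta)$ for $n>N$. They are therefore cutting pairs, and by (3.4) they form a chain. Take $r_n=r^*$ for $n>N$, and take $r_n>0$ sufficiently small for $n\le N$. Then $k':=\sup_n\kappa_{r_n}(x_n,a_n)<1$.

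Define
$$w_n=\frac{B_{r_n}V(x_n,a_n)-\alpha x_n}{1-\alpha},\qquad S_nz=\frac{\langle z,Jx_n\rangle}{\|x_n\|^2}\,w_n,\qquad T_n=JS_n.$$
Since $\|S_n\|\le k'$, each $T_n$ is generalized $J$-nonexpansive with $F_J(T_n)=\{0\}$. Also $\|Jz-T_nz\|\ge(1-k')\|z\|$, so the NST-condition holds with $\Gamma$ consisting of the zero map. Finally, $y_n=B_{r_n}V(x_n,a_n)$, so $v_n=V(x_n,a_n)$. Thus the chain is an orbit. ∎

When $s=0$, Theorem 3.5 gives arbitrarily small ratios, but each ratio has its own starting point and data. We now obtain a single superlinear orbit.

**Theorem 3.6.** *There is an orbit with $\|x_n-x^*\|^{1/n}\to0$ if and only if $s(E)=0$. More precisely:*

(i) *If $s>0$, every orbit satisfies $\liminf\|x_n-x^*\|^{1/n}\ge\Theta^{1/s}>0$.*

(ii) *If $s=0$, such an orbit exists with $C=E$, $f=0$, $\varphi=0$, $A=0$ and a single continuous map $T_n=T$.*

*Proof of (i).* For a unit vector $\zeta\in E^*$, put $z_t=J^{-1}(Jx^*+t\zeta)$ and $\psi(t)=\phi(x^*,z_t)$. Then $\psi'(t)=2\langle z_t-x^*,\zeta\rangle$, and
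$$\psi(t)\le t\psi'(t)=\phi(x^*,z_t)+\phi(z_t,x^*)\le(1+1/s)\psi(t).$$
Hence $\psi(t)\ge t^{1+1/s}\psi(1)$ for $0<t\le1$. By Lemma 2.2 and the continuity of $J$, we have $\psi(1)\ge2c_0$ for some $c_0>0$ independent of $\zeta$. Since $\psi(t)\le2t\|z_t-x^*\|$, it follows that
$$\|z-x^*\|\ge c_0\|Jz-Jx^*\|^{1/s}\qquad\text{whenever }\|Jz-Jx^*\|\le1.$$
Now apply Theorem 3.5(i) and Lemma 3.2.

*Proof of (ii).* We build a chain consisting of free pairs.

**Step 1. There are free pairs with $\langle a,Ju\rangle$ arbitrarily large.** For distinct unit vectors $u,w$, let $v=\alpha u+(1-\alpha)w$. Then
$$1>\|v\|^2\ge1+2\langle v-w,Jw\rangle=1-2\alpha d(u,w).$$
So $a=2(u-v)/(1-\|v\|^2)$ satisfies
$$\langle a,Ju\rangle\ge\frac{(1-\alpha)\,d(w,u)}{\alpha\,d(u,w)},$$
which is unbounded because $s=0$. Replace $w$ by $(1-\varepsilon)w$ in the definition of $v$, with $\varepsilon>0$ small. By Lemma 3.4(a) the pair becomes free, and $\langle a,Ju\rangle$ changes arbitrarily little.

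For each $k\ge1$, choose a free pair $(u_k,m_k)$ with
$$\vartheta_k:=1/\langle m_k,Ju_k\rangle\le(k+2)^{-3}.$$
By Baire's theorem there is a unit vector $x$ outside all the hyperplanes $\ker Ju_k$ and all the lines $\mathbb Rm_k$. Passing to similar pairs, we may assume that $u_k\in W$ for all $k$.

**Step 2. Three steps multiply the iterate by $\vartheta_k$.** Fix $k$ and omit it from the notation. Since $x$ and $m$ are independent, there is $\zeta\in E^*$ with $\langle x,\zeta\rangle=0$ and $\langle m,\zeta\rangle=1/\vartheta$. For $\mu\in(\vartheta,1)$, put
$$u'=J^{-1}\bigl(Ju-(1-\mu)\zeta\bigr)\in W,\qquad\beta=\vartheta/\mu\in(\vartheta,1).$$
Then $\langle m,Ju'\rangle=1/\beta$. Using Lemma 3.4(b), fix $\mu$ so close to $1$ that $(u',x/\mu)$ is free.

Say that a chain ending at $x_n$ is *$k$-ready at scale $\lambda$* if
$$x_n=\lambda u\qquad\text{and}\qquad J(\beta\lambda u')\in P_n.$$

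*Claim.* There are $\Lambda_k,M_k>0$ with the following property. A chain that is $k$-ready at a scale $\lambda\le\Lambda_k$ extends, by three free pairs with $\|a_j\|\le M_k/\lambda$, to a chain that is $k$-ready at scale $\vartheta\lambda$.

Put $z=\beta\lambda u'$ and $g=\lambda\tau(z)$. By (3.5), $g\to x/\beta$ as $\lambda\downarrow0$. For small $\lambda$ we therefore have $1<\langle g,Ju\rangle<1/\vartheta$. Let
$$e_\gamma=g+\gamma(g-m),\qquad 0<\gamma<\gamma_0:=\frac{\langle g,Ju\rangle-1}{1/\vartheta-\langle g,Ju\rangle}.$$
The number $\gamma_0$ stays bounded as $\lambda\downarrow0$. We have $1<\langle e_\gamma,Ju\rangle<1/\vartheta$, and this quantity tends to $1$ as $\gamma\uparrow\gamma_0$.

*The shallow cut.* Take $a_n=e_\gamma/\lambda$. By Lemma 3.4(b), the pair $(x_n,a_n)$ is free for $\gamma$ near $\gamma_0$. With $\rho=1/\langle e_\gamma,Ju\rangle$ we have $J(\rho x_n)\in P_{n+1}$. Lemma 2.1 gives
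$$\phi(x_n,x_{n+1})\le\phi(x,x_{n+1})-\phi(x,x_n)\le\phi(x,\rho x_n)-\phi(x,x_n).$$
For fixed $\lambda$, the right side tends to $0$ as $\gamma\uparrow\gamma_0$. Hence $x_{n+1}\to\lambda u$. Since $(\lambda u,m/\lambda)$ is free, we can fix $\gamma$ so that $(x_{n+1},m/\lambda)$ is free as well.

*The deep cut.* Take $a_{n+1}=m/\lambda$. Both $g/\lambda$ and $m/\lambda$ take the value $1$ at $Jz$, and so does $a_n$. Thus $Jz\in P_{n+2}$. Moreover,
$$\tau(z)=\frac{a_n+\gamma a_{n+1}}{1+\gamma},$$
so $P_{n+2}\subset H(\tau(z))$. By (3.4), $x_{n+2}=z$.

*The return to the ray.* Let $z'=\vartheta\lambda u$. We have $Jz'\in P_n$, $\langle a_n,Jz'\rangle<1$ and $\langle a_{n+1},Jz'\rangle=1$. Hence $Jz'\in P_{n+2}$. Take $a_{n+2}=\tau(z')$. Since $(u',x/\mu)$ is free, (3.6) shows that $(z,a_{n+2})$ is free for small $\lambda$. We obtain $x_{n+3}=z'$.

Finally, $J(\vartheta z)\in P_{n+2}$ by convexity, and $\langle a_{n+2},J(\vartheta z)\rangle\to\beta<1$ by (3.5). So the chain is $k$-ready at scale $\vartheta\lambda$. The three vectors $\lambda a_j$ stay bounded as $\lambda\downarrow0$. Neither this bound nor the smallness conditions on $\lambda$ depend on $P_n$. This proves the claim.

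**Step 3. Changing direction.**

*Claim.* Given $u\in W$, $M>0$ and $k$, there is an integer $N$ such that the following holds for all sufficiently small $\lambda$. If $x_n=\lambda u$ and $\|a_j\|\le M/\lambda$ for all $j<n$, then $N$ free pairs extend the chain to one that is $k$-ready at a scale at most $\min\{\lambda,\Lambda_k\}$.

Choose $\sigma\in(0,1)$ with $(u,x/\sigma)$ free. Then choose $N\ge1$ with
$$\sigma^NM\max\{\|u_k\|,\|u_k'\|\}\le1.$$
Put $z_i=\sigma^i\lambda u$ for $1\le i<N$, $z_N=\sigma^N\lambda u_k$, and $\tilde z=\beta_k\sigma^N\lambda u_k'$. Use the cuts $\tau(z_1),\dots,\tau(z_N)$.

Both $Jz_N$ and $J\tilde z$ have norm at most $\lambda/M$, so they lie in $P_n$. By (3.5), as $\lambda\downarrow0$,
$$\langle\tau(z_i),Jz_N\rangle\to\sigma^{N-i}<1\quad(i<N),\qquad\langle\tau(z_i),J\tilde z\rangle\to\beta_k\sigma^{N-i}<1\quad(i\le N).$$
For small $\lambda$, (3.4) and (3.6) now show that the chain visits $z_1,\dots,z_N$ by free pairs. It ends $k$-ready at scale $\sigma^N\lambda$, as required.

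**Step 4. The whole chain.** Begin with $x_n=\sigma^{n-1}x$ and $a_n=x/\sigma^n$, where $(x,x/\sigma)$ is free. After enough steps, Step 3 applies with $u=x$, $M=1$ and $k=1$.

Suppose that at index $n_k$ the chain is $k$-ready at a scale $\lambda_k\le\min\{\Lambda_k,k^{-n_k}\}$. We have just achieved this for $k=1$. Let $N_k$ be the integer given by Step 3 for $u_k$, $M_k$ and $k+1$. Apply Step 2 successively $L_k$ times, reaching the scale $\lambda=\lambda_k\vartheta_k^{L_k}$.

The cuts just made have norm at most $M_k/\lambda$. For large $L_k$, so do the finitely many earlier cuts, and Step 3 applies. Put $n_{k+1}=n_k+3L_k+N_k$. Since $N_k$ does not depend on $L_k$, we can also take $L_k$ so large that
$$\lambda\le(k+2)^{-3L_k}\le(k+1)^{-n_{k+1}}.\tag{3.7}$$
Step 3 then completes the induction.

The numbers $\delta_n=\phi(x,0)-\phi(x,x_n)$ are nonincreasing, and $\|x_n\|^2\le\delta_n$ by Lemma 2.1. If $x_n=\lambda u$ with $u\in W$, then $\delta_n\le2\lambda$. Use this at the start of each three-step cycle, and use (3.7) during the change of direction. We obtain
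$$\|x_n\|^2\le2k^{2-n}\qquad(n_k\le n<n_{k+1}).$$
Hence $\|x_n\|^{1/n}\to0$.

**Step 5. The map $T$.** Each $Jx_n$ is removed by the $n$-th cut, so the points $x_n$ are nonzero and distinct. As they tend to $0$, they are the centres of pairwise disjoint balls of radii $\varepsilon_n<\|x_n\|/2$. Put $w_n=(V(x_n,a_n)-\alpha x_n)/(1-\alpha)$. Since the pairs are free, $\|w_n\|<\|x_n\|$. Define
$$Sz=\sum_n\Bigl(1-\frac{\|z-x_n\|}{\varepsilon_n}\Bigr)_+\frac{\|z\|}{\|x_n\|}\,w_n.$$
The sum is locally finite away from $0$, and $\|Sz\|<\|z\|$ for $z\ne0$. Thus $T=JS$ is continuous and generalized $J$-nonexpansive, with $F_J(T)=\{0\}$. The hypotheses (H) hold with $\Gamma=\{T\}$ and $r_n=1$. Here $K_r$ is the identity, so $v_n=y_n=V(x_n,a_n)$, and the chain is an orbit. ∎

## 4. An example

Let $\eta_1>\eta_2>\cdots$ tend to $0$, and let $0<\varepsilon<1$. *There is a uniformly convex and uniformly smooth norm on $\mathbb R^2$, within a factor $\sqrt{1+\varepsilon^2}$ of the Euclidean norm, for which the data*
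$$C=\mathbb R^2,\quad f=0,\quad A=0,\quad\varphi(\xi)=|\xi_2|,\quad T_n=J,\quad r_n=\eta_1$$
*have an orbit with $\|x_n-x^*\|=\eta_n$ for all $n$.*

*Proof.* (a) *The norm.* Put $L=3\eta_1/\varepsilon$. For $n\ge1$, let
$$b_n=\eta_n/L,\qquad\beta_n=\frac{b_{n+1}}{b_n-b_{n+1}}.$$
Put also $b_0=\varepsilon=3b_1$, $h_0=\sqrt{1+b_0^2}$ and $\sigma_0=b_0/h_0$. Starting from a small $q_0>0$, choose $q_n>0$ successively so that
$$q_nb_n\le\min\{1,\beta_n\},\qquad2(1+\beta_n)q_n<q_{n-1}.$$
For $n\ge1$, set $h_n=\sqrt{1+q_nb_n}$ and $\sigma_n=q_{n-1}/(2h_n)$. We claim that
$$\sigma_{n+1}<\Delta_n:=\frac{h_n-h_{n+1}}{b_n-b_{n+1}}<\sigma_n\qquad(n\ge0).\tag{4.1}$$

For $n\ge1$ we have $1<h_{n+1}<h_n<\min\{2,1+\beta_n/2\}$ and $q_{n+1}<q_n/2$. Therefore
$$\sigma_{n+1}<\frac{q_n}2<\frac{q_n+(q_n-q_{n+1})\beta_n}{h_n+h_{n+1}}=\Delta_n<\frac{q_{n-1}}4<\sigma_n.$$
As $q_0\to0$, we have $\sigma_1\to0$ and $\Delta_0\to(h_0-1)/(b_0-b_1)$. This limit lies in $(0,\sigma_0)$ because $1+3b_1^2<\sqrt{1+9b_1^2}$. So (4.1) also holds for $n=0$ if $q_0$ is small.

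On each $[b_{n+1},b_n]$, choose a continuous strictly increasing function from $\sigma_{n+1}$ to $\sigma_n$ with mean value $\Delta_n$. Integrating and extending, we obtain an even, strictly convex $C^1$ function $h$ with
$$h(0)=1,\quad h(b_n)=h_n,\quad h'(b_n)=\sigma_n,\quad h(b)=\sqrt{1+b^2}\ \text{ for }|b|\ge\varepsilon.$$

Define $\|(a,b)\|=|a|\,h(b/a)$ for $a\ne0$, and $\|(0,b)\|=|b|$. Away from the origin this function is $C^1$ and locally convex, so it is a smooth norm. It is strictly convex because $h$ is. By compactness, it is uniformly convex and uniformly smooth. On $[-\varepsilon,\varepsilon]$, both $h(b)$ and $\sqrt{1+b^2}$ lie in $[1,\sqrt{1+\varepsilon^2}]$, which gives the comparison with the Euclidean norm.

(b) *The orbit.* The hypotheses (H) hold with $\Gamma=\{J\}$. The second coordinate of $J(L,Lb)$ is $Lh(b)h'(b)$, so $x^*=(L,0)$ belongs to $\Omega$. Take $x=(L,\eta_1)$, and suppose that $x_n=(L,\eta_n)$. Then $y_n=x_n$, and $v_n=x^*$ because $|\xi_2|-(\eta_n/\eta_1)\xi_2\ge0$ for all $\xi$.

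Since $\|x_n\|^2-\|x^*\|^2=Lq_n\eta_n$ and $q_n$ decreases,
$$JC_{n+1}=\{\xi:\xi_2\le Lq_n/2\}.$$
The point $z=(L,\eta_{n+1})$ satisfies $(Jz)_2=Lh_{n+1}\sigma_{n+1}=Lq_n/2$, and $x-z$ is a positive multiple of $(0,1)$. By Lemma 2.1, $x_{n+1}=z$. Thus $\|x_n-x^*\|=\eta_n$ for all $n$. ∎

**Remark 2.** The norm depends on $\{\eta_n\}$. If $\eta_n^{1/n}\to0$, Theorem 3.6 shows that it has $s=0$. Hence both cases of that theorem occur among norms arbitrarily close to the Euclidean one.

## 5. Application in Hilbert and $L_p$ spaces

**Theorem 5.1.** *We have $\Theta_\alpha(E)\le\alpha/(1+\alpha)$, with equality if and only if $E$ is a Hilbert space.*

*Proof.* The inequality follows from Lemma 3.2. So does equality in Hilbert spaces, where $s=s_0=1$. Assume conversely that equality holds.

**Step 1. The function $d$ is symmetric up to second order.** For distinct unit vectors, write $d=d(u,w)$ and $d'=d(w,u)$. If $\alpha d\le1$, then (3.1), with $c=1-\alpha d$, gives
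$$\frac{\alpha}{1+\alpha}\le\frac{\alpha d}{\alpha d+cd'}.$$
Thus $cd'\le d$, that is, $d'-d\le\alpha dd'$. The last inequality is trivial if $\alpha d>1$. Exchanging $u$ and $w$, we get
$$|d-d'|\le dd'.\tag{5.1}$$
This property passes to subspaces. By the theorem of Jordan and von Neumann [5], it suffices to treat $E=\mathbb R^2$.

**Step 2. The unit circle is an ellipse.** We use the classical parametrization by sector area (see, e.g., [9] for the geometry of normed planes). The unit circle is a periodic $C^1$ curve $\gamma$ with $\det(\gamma,\gamma')=1$, and
$$\langle z,J\gamma(t)\rangle=\det(z,\gamma'(t)).$$
So $\gamma'$ runs continuously and monotonically around a rotated copy of the dual unit circle. In particular, it has locally bounded variation. Differentiating $\det(\gamma,\gamma')=1$ gives $\gamma''=-\gamma\,\nu$ in the sense of measures, where $\nu=\det(\gamma',\gamma'')$ is positive, periodic and atomless.

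Let $I=[a,b]$ and $h=b-a$. Then
$$d(\gamma(a),\gamma(b))=\int_I\det(\gamma(a),\gamma(t))\,\nu(dt),\qquad d(\gamma(b),\gamma(a))=\int_I\det(\gamma(t),\gamma(b))\,\nu(dt).\tag{5.2}$$
For $t_1\le t_2$ in $I$,
$$\det(\gamma(t_1),\gamma(t_2))=\int_{t_1}^{t_2}\bigl(1-d(\gamma(t_1),\gamma(t))\bigr)\,dt.$$
This determinant has modulus at most $h$. By (5.2), $d$ is therefore at most $h\nu(I)$ on $\gamma(I)\times\gamma(I)$. Hence the determinant differs from $t_2-t_1$ by at most $h^2\nu(I)$. Substituting in (5.2) and using (5.1), we obtain
$$\Bigl|\int_{[a,a+h]}(2t-2a-h)\,\nu(dt)\Bigr|\le3h^2\,\nu([a,a+h])^2.\tag{5.3}$$

Let $\chi$ be smooth with compact support. Multiply the integral in (5.3) by $\chi(a)$ and integrate in $a$. By Fubini's theorem and Taylor's formula, the result is
$$\int\!\!\int_0^h(2r-h)\chi(t-r)\,dr\,\nu(dt)=-\frac{h^3}6\int\chi'(t)\,\nu(dt)+O(h^4).$$
By (5.3) it is also $o(h^3)$, since $\int|\chi(a)|\,\nu([a,a+h])\,da=O(h)$ and $\sup_a\nu([a,a+h])\to0$.

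Thus $\int\chi'\,d\nu=0$ for every such $\chi$, and $\nu$ is a constant multiple $\kappa$ of Lebesgue measure. So $\gamma''=-\kappa\gamma$, with $\kappa>0$ by periodicity. The curve $\gamma$ is an ellipse centred at the origin. ∎

For $1<p<\infty$, let $D_p$ be the Bregman distance of $|t|^p$ on $\mathbb R$, and let $s_p$ be its symmetry coefficient:
$$D_p(a,b)=|a|^p-|b|^p-p|b|^{p-1}\operatorname{sgn}(b)(a-b),\qquad s_p=\inf_{a\ne b}\frac{D_p(a,b)}{D_p(b,a)}.$$
It is known that $s_p>0$ [7] and that $s_4=2-\sqrt3$ [1].

**Theorem 5.2.** *Let $1<p<\infty$, and let $E$ be a closed subspace of an $L_p$ space containing two disjointly supported unit vectors. Then*
$$\Theta_\alpha(E)=\frac{\alpha s_p}{1+\alpha s_p}.$$
*If $p\ge2$, this is also the infimum, over all orbits, of $\liminf\|x_n-x^*\|^{1/n}$.*

*Proof.* For unit vectors, $p\,d(u,w)=\int D_p(u,w)$. Hence $s\ge s_p$.

Let $e_1,e_2\in E$ be disjointly supported unit vectors, and put $u_t=(1-|t|^p)^{1/p}e_1+te_2$. For fixed $a\ne b$,
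$$p\,d(u_{\varepsilon a},u_{\varepsilon b})=\varepsilon^pD_p(a,b)+O(\varepsilon^{2p})\qquad(\varepsilon\downarrow0).$$
Thus $s_0\le s_p$, and Lemma 3.2 gives the formula. The last assertion follows from Theorem 3.5, since $J$ is Lipschitz when $p\ge2$. ∎

**Remark 3.** These results bear on [3] as follows.

1. Theorem 5.2 covers the spaces named in [3, Remark 5]: $L_p$, $l_p$, and $W^m_p$ with the norm $(\sum_{|\beta|\le m}\|D^\beta u\|_p^p)^{1/p}$. By Theorem 3.6, no choice of data or of $\{r_n\}$ makes an orbit superlinear in these spaces.
2. In the $l_p$ example of [3, Section 4], where $\alpha=\frac12$, the resolvent sends the whole unit ball to $0$. Hence $x_n=2^{1-n}x$. For this $\alpha$, the best ratio over all data is $\frac13$ in $l_2$ and $(5-2\sqrt3)/13\approx0.118$ in $l_4$.
3. The geometric barrier depends on keeping $\alpha$ constant. Take $C=E$, zero equilibrium data and $T_n=-J$, and replace $\alpha$ by the Mann-type parameters $\alpha_n=1/(n+1)$. Then $x_{n+1}=\alpha_nx_n$, so $x_n=x/n!$ in every space.
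4. All the results concern the best case, and they give no rate guarantee for a prescribed problem. For $1<p<2$, the exact ratio is determined here only for the error $\|Jx_n-Jx^*\|$.
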